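# Scalable Equilibria for Networked Linear Quadratic Games without Spatial Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider self-interested agents on a graph who play a finite-horizon stochastic linear-quadratic (LQ) game with local dynamics and local costs. Existing guarantees for policies that use only κ-hop information rest on spatial decay of the equilibrium, and this decay can fail. We show that it is not needed. In a locally stabilizable game, every stable linear feedback Nash equilibrium (NE) can be converted into linear κ-hop policies, with $O(\log\kappa)$ stages of memory, that form an approximate subgame perfect equilibrium. Each agent's incentive to deviate is $O(\kappa^{-2})$ per stage on every graph. It is $O(\kappa^{-3})$ on lattices and other doubling graphs when the NE is stable in spectral norm. The constants depend on neither the number of agents nor the horizon, and no weak coupling, monotonicity, uniqueness or conditioning is assumed. Both exponents are optimal. Without memory, the first result fails by a constant at every radius.

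**Keywords:** Linear quadratic games, networked systems, distributed control, feedback Nash equilibria.

## 1. Introduction

At a feedback NE of an LQ game, each agent generally reacts to the state of the entire system, even if its dynamics and cost involve only its neighbors. Such policies cannot be implemented in a large network. This work asks when agents who exchange information only within κ hops can still be close to equilibrium, with κ independent of the size of the network. Basar and Olsder (1999) give the underlying theory of LQ games.

For cooperative problems, the standard answer is to prove exponential decay and then truncate. Qu et al. (2020) do this for networked Markov decision processes. Shin et al. (2023) do it for the LQ regulator under stabilizability and detectability, and Zhou and Matias (2026) treat the closed-loop responses of that regulator.

For games, decay has required more structure. Lacker and Soret (2022) solve a particular model on transitive graphs. Cirant and Redaelli (2025) treat closed-loop LQ games with short horizons or special directed interactions. Cirant and Redaelli (2026) obtain horizon-free bounds for open-loop and distributed strategies under a strong monotonicity condition, and Neuman and Tuschmann (2026) construct local approximate equilibria under a contraction condition. Liu et al. (2024) sparsify feedback gains by regularization, with an error that depends on the conditioning of the stage games.

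Our starting point is Shibl et al. (2025), who pose the κ-hop question for general-sum LQ games with known parameters and localize the natural policy gradient method of Hambly et al. (2023). They state that the equilibrium gains decay exponentially. However, their argument uses the optimality system of one agent and omits the feedback of the others. Remark 13 gives a game that meets their structural assumptions and whose gains do not decay at all. The question therefore remains open for general games, and truncation cannot settle it.

In this paper, we answer it without any decay property. The results are summarized below. Here ε is the worst-case incentive to deviate, per agent and per stage, under the best local policies.

| Equilibrium | Graphs | Memory | ε | Theorems |
|---|---|---|---|---|
| stable at each agent | all | $O(\log\kappa)$ | $\Theta(\kappa^{-2})$ | 9, 11 |
| stable in spectral norm | doubling | $O(\log\kappa)$ | $\Theta(\kappa^{-3})$ | 9, 11 |
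| stable at each agent | paths | none | $\ge 1/16$ | 12 |

The local policies need not be close to the original NE. The key observation is that an agent's optimality condition is linear in the trajectory once the effect of its own action on its own cost is held fixed. We fade out the response to each disturbance slowly in space, leaving it intact near the source. This nearly preserves that effect, and it violates the linear conditions only by the slope of the fading. A scalar cutoff gives the exponent 2. The exponent 3 comes from a matrix-valued cutoff, which fades different combinations of disturbances at different places.

Two ingredients are borrowed. Implementing a controller through its disturbance responses is the method of system level synthesis (Wang et al., 2019; Matni et al., 2017), which Neto et al. (2024) apply to equilibrium seeking within constrained policy classes. Slowly varying scalar cutoffs are classical in spectral theory (Cycon et al., 1987).

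Section 2 sets up the game and the equilibrium notions. Section 3 presents the algorithm and its analysis. Section 4 gives examples that establish the lower bounds, and Section 5 discusses what remains open.

**Notation:** Superscripts index agents and subscripts index time. The graph distance is $d(i,j)$, and $\mathcal N_i^\kappa=\{j:d(i,j)\le\kappa\}$. For a matrix $G$ partitioned by agents, $G(i,j)$ is a block and $G(i)$ is a block row. We say that $G$ has bandwidth $b$ if $G(i,j)=0$ whenever $d(i,j)>b$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We set
$$\|G\|_\infty=\max_i\sum_j\|G(i,j)\|,\qquad \|G\|_{\rm row}=\max_i\|G(i)\|_F,$$
so that $\|GG'\|_{\rm row}\le\|G\|_\infty\|G'\|_{\rm row}$. For random vectors, $\langle y,y'\rangle=\mathbb E[y^\top y']$ and $|y|=\langle y,y\rangle^{1/2}$. A graph is *$M$-doubling* if, for every integer $\ell\ge1$, each ball of radius $3\ell$ contains at most $M$ vertices at pairwise distances greater than $\ell$. Paths, rings and grids are $M$-doubling with $M$ depending only on the dimension.

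## 2. Model

### 2.1. N-Player Linear-Quadratic Games on a Graph

The $N$ agents are the vertices of a connected graph. Agent $i$ has state $x^i$ and action $u^i$. We write $z^i=(x^i,u^i)$ and stack these vectors into $x$, $u$ and $z$. The dynamics and costs are
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y^i_t=C_t(i)z_t,\qquad J^i=\mathbb E\sum_{t=0}^T\|y_t^i\|^2, \tag{1}$$
with $u_T=0$. Let $B_t^i$ be the $i$-th block column of $B_t$, and let $H^i_t$ be the submatrix of $C_t(i)$ that multiplies $u^i$.

**Assumption 1** *The vectors $x_0,w_0,\dots,w_{T-1}$ are independent and centered, with covariance matrices at most $I$.*

The noise may be non-Gaussian, degenerate, or correlated across agents.

**Assumption 2** *There are constants $L\ge1$, $\alpha\in(0,1)$, $\gamma>0$ and an integer $r\ge0$ with the following properties.*

*(i) The matrices $A_t,B_t,C_t$ have bandwidth 1 and $\|\cdot\|_\infty$-norm at most $L$. Also, $\|B_t^i\|\le L$ and $\dim z^i\le L$.*

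*(ii) For all $i$ and $t<T$, we have $(H_t^i)^\top H_t^i\succeq\gamma I$.*

*(iii) There are gains $K_t^0$ of bandwidth $r$ with $\|K^0_t\|_\infty\le L$, such that $F^0_t=A_t-B_tK_t^0$ satisfies $\|F^0_{t-1}\cdots F^0_s\|_\infty\le L\alpha^{t-s}$ for $s\le t$.*

This covers the usual costs $x^\top Q^ix+(u^i)^\top R^iu^i$ when $Q^i\succeq0$ involves only the states in $\mathcal N_i^1$. Unlike Shibl et al. (2025), we do not let an agent's cost depend on distant states.

Part (iii) concerns only the plant. For time-invariant plants on graphs of subexponential growth, it follows from stabilizability. Indeed, suppose that $A,B,\bar K$ are bounded in spectral norm and $\|(A-B\bar K)^t\|\le L\alpha^t$. Corollary 3.5 and Theorem 4.1 of Shin et al. (2023), applied with identity cost matrices, give a bounded gain $K^0$ of bounded bandwidth $r$ that is exponentially stabilizing in spectral norm. Since $(A-BK^0)^t$ has bandwidth $(r+1)t$, subexponential growth gives (iii) after enlarging $L$ and $\alpha<1$.

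Policies $u_t=-K_tx_t$ form a *feedback NE* if, from every stage and state, each agent's policy is optimal against those of the others. Put $F_t=A_t-B_tK_t$ and $K_T=K^0_T=0$. The equilibrium responses at stage $t$ to a change of state at stage $s\le t$ are
$$X_{t,s}=F_{t-1}\cdots F_s,\qquad X_{s,s}=I,\qquad U_{t,s}=-K_tX_{t,s}.$$
Let $Z_{t,s}$ collect the rows of $X_{t,s}$ and $U_{t,s}$, grouped by agent as in $z$.

**Definition 1** *A feedback NE is* agentwise stable *if $\|Z_{t,s}\|_{\rm row}\le L\alpha^{t-s}$ for all $s\le t$. It is* norm stable *if, in addition, $\|Z_{t,s}\|\le L\alpha^{t-s}$.*

Up to the value of $L$, norm stability means that the gains are bounded and the closed loop is exponentially stable. Agentwise stability asks for this only as seen by each single agent. Neither condition refers to graph distance.

Fix an agent $i$. Define block columns $Y_s$ and $\Gamma_q$, with block rows indexed by $t=0,\dots,T$, by
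$$Y_{t,s}=\begin{cases}0&t<s,\\ C_t(i)Z_{t,s}&t\ge s,\end{cases}\qquad 
\Gamma_{t,q}=\begin{cases}0&t<q,\\ H^i_q&t=q,\\ C_t(i)Z_{t,q+1}B^i_q&t>q.\end{cases} \tag{2}$$
They describe how $y^i$ responds to the state at stage $s$ and to the agent's own action at stage $q<T$. The next lemma restates the usual first-order conditions in these terms.

**Lemma 2** *At a feedback NE, $\Gamma_q^\top Y_s=0$ for $s\le q$. Moreover, $\|\sum_q\Gamma_q\delta_q\|^2\ge\gamma\sum_q\|\delta_q\|^2$ for all vectors $\delta_q$.*

**Proof** Suppose that $x_q=x$, that agent $i$ adds $\delta$ to its action at stage $q$, and that everyone follows $K$ otherwise. The agent's remaining cost is $\|Y_qx+\Gamma_q\delta\|^2$ plus a constant. This is minimized at $\delta=0$ for every $x$, so $\Gamma_q^\top Y_q=0$. For $s\le q\le t$ we have $Y_{t,s}=Y_{t,q}X_{q,s}$, which gives the first claim.

If $q'<q$, then $\Gamma_{q'}$ agrees with $Y_{q'+1}B^i_{q'}$ on the rows $t\ge q$. Hence $\Gamma_q^\top\Gamma_{q'}=0$. Finally, $\Gamma_q^\top\Gamma_q\succeq(H_q^i)^\top H_q^i\succeq\gamma I$. ∎

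### 2.2. Local Policies and Approximate Equilibria

**Definition 3** *A* $(\kappa,m)$-local profile *generates recommended actions*
$$v_t^i=\pi^i_t\big((x_s^j)_{t-m\le s\le t},\ (v_s^j)_{t-m\le s<t}\ :\ j\in\mathcal N_i^\kappa\big)$$
*through measurable maps $\pi^i_t$. Agent $i$ follows the profile by playing $u^i_t=v^i_t$.*

The case $m=0$ is the usual κ-hop state feedback. For $m>0$, the recommendations are the internal variables of a distributed controller that communicates over κ hops per stage. By recursion they are functions of the state history, so the profile is an ordinary closed-loop strategy profile.

A deviating agent may use the entire global state history and private randomization. It changes its own action, but not the rule that generates $v$. Corollary 10 removes the exchange of recommendations altogether.

Given a profile, define the *shocks*
$$\xi_0=x_0,\qquad \xi_t=x_t-A_{t-1}x_{t-1}-B_{t-1}v_{t-1}. \tag{3}$$
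A shock is the noise plus the effect of any deviations. Shock histories and state histories determine each other. Consider a random history up to stage $\tau$ that is independent of $w_\tau,\dots,w_{T-1}$. We say that it has *size* $\sigma$ if the second-moment matrix of $(\xi_0,\dots,\xi_\tau)$ is at most $\sigma^2I$. The history generated by following the profile has size 1. Every deterministic history has a finite size, however many agents have deviated in it.

**Definition 4** *A profile with finite costs is* ε-Nash *if no agent can lower $J^i$ by more than $\epsilon(T+1)$ by deviating alone. It is* ε-perfect *if, for every stage $\tau$ and every history of size $\sigma$, no agent can lower its expected remaining cost by more than $\epsilon(T-\tau+\sigma^2)$ by deviating alone from stage $\tau$ on.*

An ε-perfect profile is ε-Nash, and a feedback NE is 0-perfect. Perfection rules out equilibria that rest on threats nobody would carry out.

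## 3. Proposed Algorithm

We start from a feedback NE $K$, computed for instance by the coupled Riccati recursion. Set $\rho=\sqrt\alpha$. Each agent $k$ will respond to a filtered shock $\chi^k_s\xi_s$ in place of $\xi_s$. The filters must have the following properties.

**Definition 5** *An* $(\ell,m,\eta)$-cutoff *is a family of symmetric matrices $\chi^k_s$ acting on the state space such that:*

*(C1) $0\preceq\chi_s^k\preceq I$;*

*(C2) $\chi^k_s\xi=\xi$ if $\xi$ is supported on $\mathcal N_k^1$, and $\chi^k_s\xi=0$ if $\xi$ vanishes on $\mathcal N_k^{3\ell}$;*

*(C3) $\|Z_{t,s}(j)(\chi_s^j-\chi_s^k)\|_F\le\eta\rho^{t-s}$ for adjacent $j,k$ and $0\le t-s<m$.*

Theorem 6 takes the place of the exponential decay property.

**Theorem 6** *Let Assumption 2 hold, and let $\ell,m\ge1$ be integers.*

*(a) If $K$ is agentwise stable, there is an $(\ell,m,\eta)$-cutoff with $\eta=L/\ell$.*

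*(b) If $K$ is norm stable and the graph is $M$-doubling, there is one with $\eta=6L\sqrt{2LM/(1-\alpha)}\;\ell^{-3/2}$.*

---

**Algorithm 1** Localization of a Feedback NE

**Input:** a feedback NE $K$, the local gains $K^0$, and an $(\ell,m,\eta)$-cutoff.

**Offline:** set $\hat Z_{t,s}(k)=Z_{t,s}(k)\chi^k_s$ if $t-s<m$, and $\hat Z_{t,s}=0$ otherwise.

**For** $t=0,\dots,T-1$, each agent $i$:

1. computes the shocks $\xi^j_s$ from (3), for $j\in\mathcal N_i^{3\ell+r}$ and $t-m<s\le t$;
2. computes the references $(\hat x^k_t,\hat u^k_t)=\sum_{s\le t}\hat Z_{t,s}(k)\xi_s$, for $k\in\mathcal N_i^r$;
3. sets $v_t^i=\hat u^i_t-K^0_t(i)(x_t-\hat x_t)$.

---

By (C2), Algorithm 1 defines a linear $(3\ell+r+1,m)$-local profile.

The idea behind part (b) is that, under norm stability, the response to a given shock cannot be large on all $\ell$ shells around its source. It should be faded out on the shells where it is small. The following lemma does this for all combinations of shocks at once, with no dependence on their dimension.

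**Lemma 7** *Let $g_1,\dots,g_P$ be real vectors with $\sum_eg_eg_e^\top\preceq I$, and give each a label $p(e)\in\{1,\dots,\ell\}$. There are matrices $D_1,\dots,D_\ell\succeq0$ with $\sum_pD_p=I$ and*
$$\|D_{p(e)}g_e\|\le6\,\ell^{-3/2}\qquad\text{for every }e.$$

The proof uses the semidefinite duality familiar from quantum detection (Yuen et al., 1975). Its last summation is a form of Stechkin's inequality.

**Proof** Let $D$ range over the compact convex set of positive semidefinite tuples that sum to $I$. By the minimax theorem,
$$\min_D\max_e\|D_{p(e)}g_e\|=\max_{\sum_e\|h_e\|\le1}\ \min_D\sum_p{\rm Tr}(D_pG_p),\qquad G_p=\tfrac12\sum_{e:\,p(e)=p}(h_eg_e^\top+g_eh_e^\top).$$
Fix the vectors $h_e$. The inner program is strictly feasible at $D_p=I/\ell$. Its value is therefore the supremum of ${\rm Tr}\,\Theta$ over symmetric $\Theta$ with $\Theta\preceq G_p$ for all $p$. It suffices to bound the trace of such a $\Theta$.

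Order the indices so that $\mu_e=\|h_e\|$ is nonincreasing. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Theta$, and fix $\nu$ with $\lambda_\nu>0$. Let $\Pi$ be the orthogonal projection onto the span of the first $\nu$ eigenvectors, and put $b=\lfloor\nu\ell/2\rfloor$.

Let $\Pi_p$ be the orthogonal projection onto the vectors in the range of $\Pi$ that are orthogonal to all $g_e$ with $e\le b$ and $p(e)=p$. The ranks of the $\Pi_p$ sum to at least $\nu\ell-b\ge\nu\ell/2$. Hence
$$\frac{\nu\ell}2\lambda_\nu\le\sum_p{\rm Tr}(\Pi_p\Theta)\le\sum_p{\rm Tr}(\Pi_pG_p)=\sum_{e>b}h_e^\top\Pi_{p(e)}g_e\le\sqrt\nu\,\Big(\sum_{e>b}\mu_e^2\Big)^{1/2}. \tag{4}$$
The last step uses the Cauchy–Schwarz inequality, $\|\Pi_pg_e\|\le\|\Pi g_e\|$, and $\sum_e\|\Pi g_e\|^2\le{\rm Tr}\,\Pi=\nu$.

Put $\omega_f=\mu_f-\mu_{f+1}\ge0$, with $\mu_{P+1}=0$. Then $\mu_e=\sum_{f\ge e}\omega_f$ and $\sum_ff\omega_f\le1$. The triangle inequality gives
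$$\Big(\sum_{e>b}\mu_e^2\Big)^{1/2}\le\sum_{f>b}\omega_f\sqrt f.$$
The condition $f>b$ is equivalent to $\nu<2f/\ell$. Summing (4) over the positive eigenvalues therefore yields
$${\rm Tr}\,\Theta\le\frac2\ell\sum_f\omega_f\sqrt f\sum_{1\le\nu<2f/\ell}\nu^{-1/2}\le\frac2\ell\sum_f\omega_f\sqrt f\cdot2\sqrt{2f/\ell}\le4\sqrt2\,\ell^{-3/2}.\qquad∎$$

**Proof for Theorem 6:** (a) Let $\varphi(d)=\min\{1,\max\{0,(\ell+1-d)/\ell\}\}$. Take $\chi_s^k$ block diagonal, with $j$-th block $\varphi(d(j,k))I$. Conditions (C1) and (C2) are immediate. For adjacent $j,k$ we have $\|\chi_s^j-\chi_s^k\|\le1/\ell$, and agentwise stability gives (C3).

(b) Choose a maximal set of centers at pairwise distances greater than $\ell$, and assign each agent to a nearest center. This partitions the agents into cells, each lying within distance $\ell$ of its center.

Fix a stage $s$ and a cell $S$, and let $c_0=\sqrt{(1-\alpha)/2}/L$. For each $p\in\{1,\dots,\ell\}$, list with label $p$ all scalar rows of the matrices
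$$c_0\,\rho^{-(t-s)}Z_{t,s}(j),\qquad d(j,S)\in\{p,p+1\},\quad 0\le t-s<m,$$
restricted to the columns in $S$. Each row is listed at most twice. For $\xi$ supported on $S$, the listed vectors $g_e$ thus satisfy
$$\sum_e(g_e^\top\xi)^2\le2c_0^2\sum_{t\ge s}\alpha^{-(t-s)}\|Z_{t,s}\xi\|^2\le\frac{2c_0^2L^2}{1-\alpha}\|\xi\|^2=\|\xi\|^2 .$$
Let $D^S_1,\dots,D^S_\ell$ be given by Lemma 7. Take $\chi^k_s$ block diagonal over the cells, with block
$$\sum_{p\,\ge\, d(k,S)}D^S_p$$
on $S$. This block lies between $0$ and $I$. It equals $I$ if $d(k,S)\le1$. It vanishes unless $d(k,S)\le\ell$, in which case $S\subseteq\mathcal N_k^{3\ell}$. This proves (C1) and (C2).

Let $j,k$ be adjacent. The block of $\chi^j_s-\chi^k_s$ on $S$ is $\pm D^S_p$ if $\{d(j,S),d(k,S)\}=\{p,p+1\}$ with $1\le p\le\ell$, and it is zero otherwise. In the first case the center of $S$ is within distance $2\ell+1\le3\ell$ of $j$, so at most $M$ cells contribute. By Lemma 7, each such cell and each of the at most $L$ rows of $Z_{t,s}(j)$ contributes a vector of norm at most $6\ell^{-3/2}\rho^{t-s}/c_0$. Summing the squares gives (C3). ∎

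The matrices $D^S_p$ solve a semidefinite feasibility problem whose size does not depend on $N$ or $T$.

Next, Theorem 8 shows that each agent $i$ sees almost exactly the equilibrium response to its own filtered shocks $\chi^i_s\xi_s$.

**Theorem 8** *Let Assumption 2 hold, let $K$ be agentwise stable, and run Algorithm 1 with $L\rho^m\le\eta$. There are matrices $\tilde Z_{t,s}$ such that $(x_t,v_t)=\sum_{s\le t}\tilde Z_{t,s}\xi_s$ along every history, where $v_T=0$. For all $i$ and $s\le t$,*
$$\|C_t(i)\tilde Z_{t,s}-C_t(i)Z_{t,s}\chi^i_s\|_F\le c_1\eta\rho^{t-s},\qquad c_1=L+\frac{6L^4}{\rho-\alpha}. \tag{5}$$

**Proof for Theorem 8:** For $j\in\mathcal N_k^1$ and all $t\ge s$,
$$\|\hat Z_{t,s}(j)-Z_{t,s}(j)\chi^k_s\|_F\le\eta\rho^{t-s}. \tag{6}$$
For $t-s<m$ this is (C3). For $t-s\ge m$, the left side is at most $L\alpha^{t-s}\le L\rho^m\rho^{t-s}$ by (C1). It follows that every matrix $G$ of bandwidth 1 satisfies
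$$\|G(k)\hat Z_{t,s}-G(k)Z_{t,s}\chi_s^k\|_F\le\|G\|_\infty\,\eta\rho^{t-s}. \tag{7}$$

Let $\hat X$ and $\hat U$ be the state and action rows of $\hat Z$. The reference violates the dynamics by
$$\Delta_{t,s}=A_t\hat X_{t,s}+B_t\hat U_{t,s}-\hat X_{t+1,s}.$$
Apply (7) to the map $G:z\mapsto A_tx+B_tu$, for which $GZ_{t,s}=X_{t+1,s}$ and $\|G\|_\infty\le 2L$. Then apply (6) at stage $t+1$ with $j=k$. Together these give $\|\Delta_{t,s}\|_{\rm row}\le3L\eta\rho^{t-s}$.

By (C2) and the symmetry of $\chi^k_s$, we have $\hat X_{s,s}=I$. Thus $x_0=\hat x_0$, and (3) together with step 3 of the algorithm gives
$$x_{t+1}-\hat x_{t+1}=F_t^0(x_t-\hat x_t)+\sum_{s\le t}\Delta_{t,s}\xi_s .$$
Therefore $x_t-\hat x_t=\sum_{s\le t}E_{t,s}\xi_s$, where $E_{t,s}=\sum_{q=s}^{t-1}F^0_{t-1}\cdots F^0_{q+1}\Delta_{q,s}$. By Assumption 2(iii),
$$\|E_{t,s}\|_{\rm row}\le3L^2\eta\sum_{q=s}^{t-1}\alpha^{t-1-q}\rho^{q-s}\le\frac{3L^2\eta\rho^{t-s}}{\rho-\alpha}.$$

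Let $\tilde Z_{t,s}$ have state rows $\hat X_{t,s}+E_{t,s}$ and action rows $\hat U_{t,s}-K^0_tE_{t,s}$. This gives the claimed representation, and $\|\tilde Z_{t,s}-\hat Z_{t,s}\|_{\rm row}\le2L\|E_{t,s}\|_{\rm row}$. Combining this bound with (7) for $G=C_t$ proves (5). ∎

We can now state the main result.

**Theorem 9** *Let Assumptions 1 and 2 hold, and let $K$ be any agentwise stable feedback NE. There are constants $c$ and $\kappa_0$, depending only on $L,\alpha,\gamma,r$, and in case (b) on $M$, with the following property. For every $\kappa\ge\kappa_0$, Algorithm 1 yields a linear $(\kappa,m)$-local profile with $m\le c\log\kappa$ that is ε-perfect, where*

*(a) $\epsilon=c\,\kappa^{-2}$ on every graph;*

*(b) $\epsilon=c\,\kappa^{-3}$ if $K$ is norm stable and the graph is $M$-doubling.*

*Every agent's cost under this profile satisfies $J^i\le c(T+1)$. If all covariances in Assumption 1 equal $I$, then also $J^i\le J^{i*}+c\sqrt\epsilon\,(T+1)$, where $J^{i*}$ is the cost under $K$.*

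**Proof for Theorem 9:** Take $\ell=\lfloor(\kappa-r-1)/3\rfloor$, and let $m\ge1$ be the least integer with $\rho^m\le\ell^{-3/2}$. Use the cutoff of Theorem 6. In both cases $L\rho^m\le\eta$, so Theorem 8 applies. It suffices to prove ε-perfection with $\epsilon=O(\eta^2)$.

*Step 1: the effect of a deviation.* Fix an agent $i$, a stage $\tau$, a history of size $\sigma$, and an arbitrary deviation of $i$. Write $\delta_q=u^i_q-v^i_q$ for $\tau\le q<T$. Put $\zeta_s=\xi_s$ for $s\le\tau$ and $\zeta_s=w_{s-1}$ for $s>\tau$. These vectors do not depend on the deviation, and $\xi_s=\zeta_s+B^i_{s-1}\delta_{s-1}$ for $s>\tau$.

By Theorem 8, the vector $y=(y^i_t)_{t\ge\tau}$ equals
$$y=\bar y+e+\tilde\Gamma\delta,$$
where
$$\bar y_t=\sum_{s\le t}Y_{t,s}\chi^i_s\zeta_s,\qquad e_t=\sum_{s\le t}\big(C_t(i)\tilde Z_{t,s}-Y_{t,s}\chi^i_s\big)\zeta_s .$$
Here $\tilde\Gamma$ is defined as in (2) with $\tilde Z$ in place of $Z$. Both $\Gamma$ and $\tilde\Gamma$ are restricted to indices $t,q\ge\tau$. Following the profile corresponds to $\delta=0$.

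*Step 2: the sizes of $\bar y$ and $e$.* The coefficient of $\zeta_s$ has Frobenius norm at most $L^2\rho^{t-s}$ in $\bar y_t$, and at most $c_1\eta\rho^{t-s}$ in $e_t$. The second-moment matrix of $(\zeta_s)_s$ is dominated by the block diagonal matrix with blocks $\sigma^2I$ for $s\le\tau$ and $I$ for $s>\tau$. Moreover,
$$\sigma^2\sum_{s\le\tau\le t}\alpha^{t-s}+\sum_{\tau<s\le t\le T}\alpha^{t-s}\le\Lambda:=\frac{T-\tau+\sigma^2}{(1-\alpha)^2}.$$
Hence
$$|\bar y|\le L^2\sqrt\Lambda,\qquad |e|\le c_1\eta\sqrt\Lambda. \tag{8}$$

*Step 3: the agent's influence on its own cost is nearly preserved.* The columns of $B^i_q$ are supported on $\mathcal N_i^1$, so $\chi^i_{q+1}B^i_q=B^i_q$ by (C2). By (5), we get $\|\tilde\Gamma_{t,q}-\Gamma_{t,q}\|\le c_1L\eta\rho^{t-q-1}$ for $t>q$. All other blocks agree. Summing over the block subdiagonals gives
$$\|\tilde\Gamma-\Gamma\|\le\theta:=\frac{c_1L\eta}{1-\rho}.$$
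Choose $\kappa_0$ so that $\ell\ge2$ and $\theta\le\sqrt\gamma/2$. By Lemma 2, $\|\tilde\Gamma\delta\|\ge\frac{\sqrt\gamma}2\|\delta\|$ for every realization. In particular, a deviation with finite cost has $|\delta|<\infty$, and we may restrict attention to such deviations.

*Step 4: orthogonality.* We have
$$\langle\bar y,\Gamma\delta\rangle=\sum_{q\ge\tau}\sum_s\mathbb E\big[\delta_q^\top\Gamma_q^\top Y_s\chi^i_s\zeta_s\big]=0 .$$
The terms with $s\le q$ vanish by Lemma 2. For $s>q$, the vector $\zeta_s=w_{s-1}$ is centered and independent of $\delta_q$.

*Step 5: the gain from deviating.* Let $\beta=|\tilde\Gamma\delta|$. By Steps 3 and 4, the deviation lowers the agent's cost by
$$
\begin{aligned}
|\bar y+e|^2-|y|^2&=-2\langle\bar y,(\tilde\Gamma-\Gamma)\delta\rangle-2\langle e,\tilde\Gamma\delta\rangle-\beta^2\\
&\le2\Big(\frac{2\theta}{\sqrt\gamma}|\bar y|+|e|\Big)\beta-\beta^2\ \le\ \Big(\frac{2\theta}{\sqrt\gamma}|\bar y|+|e|\Big)^2 .
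\end{aligned}
$$
By (8), the profile is ε-perfect with
$$\epsilon=\frac{c_1^2\,\eta^2}{(1-\alpha)^2}\Big(1+\frac{2L^3}{\sqrt\gamma\,(1-\rho)}\Big)^2 .$$
The two values of $\eta$ in Theorem 6 give (a) and (b).

For the costs, take $\tau=0$ and $\sigma=1$. Then $J^i=|\bar y+e|^2\le c(T+1)$ by (8). If all covariances equal $I$, then (C1) gives
$$|\bar y|^2=\sum_s\|Y_s\chi^i_s\|_F^2\le\sum_s\|Y_s\|_F^2=J^{i*},$$
and the last claim follows from (8). ∎

Algorithm 1 passes recommendations between agents. If nearby actions can be observed, as in the information structure of Shibl et al. (2025), then no messages are needed.

**Corollary 10** *In the setting of Theorem 9, there is an ε-Nash profile in which each agent uses only the history of the states and actual actions within $3\kappa$ hops. Whenever at most one agent deviates, it produces the same play as Algorithm 1.*

**Proof** Write $v_t=-K^0_tx_t+\sum_{s\le t}V_{t,s}\xi_s$, where $V_{t,s}=\hat U_{t,s}+K_t^0\hat X_{t,s}$ has bandwidth $\kappa-1$. Define $\bar v_t$ by the same formula, with each $\xi_s$, $s\ge1$, replaced by the true noise $x_s-A_{s-1}x_{s-1}-B_{s-1}u_{s-1}$. Then $\bar v^k_t$ is a function of the states and past actions in $\mathcal N_k^\kappa$. If only agent $k$ departs from its recommendations, then
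$$v_t=\bar v_t+\sum_{s=1}^tV_{t,s}B^k_{s-1}\delta_{s-1},\qquad\delta_t=u^k_t-v^k_t, \tag{9}$$
and the sum is supported on $\mathcal N_k^\kappa$.

Agent $j$ uses the following rule. It looks for the first past stage with a mismatch $u^k\ne\bar v^k$ for some $k\in\mathcal N_j^{2\kappa}$. Suppose that exactly one such $k$ mismatched at that stage, and that $k\in\mathcal N_j^\kappa$. Then $j$ treats $k$ as the deviator, recovers $\delta$ recursively from the $k$-th block of (9), and plays the $j$-th block of (9). In all other cases it plays $\bar v^j_t$. This rule uses data within $3\kappa$ hops.

Let agent $i$ play arbitrarily. We show by induction on $t$ that every $j\ne i$ plays $v^j_t$. If there has been no mismatch, then $v_t=\bar v_t$ and the claim holds. Otherwise, by the induction hypothesis and (9), the first mismatch occurred at $i$ alone, and all mismatches so far lie in $\mathcal N_i^\kappa$. There are three cases.

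- If $d(i,j)\le\kappa$, then $j$ identifies $i$ and plays $v^j_t$.
- If $\kappa<d(i,j)\le2\kappa$, the first mismatch that $j$ sees is outside $\mathcal N_j^\kappa$.
- If $d(i,j)>2\kappa$, no mismatch lies in $\mathcal N_j^\kappa$.

In the last two cases $j$ plays $\bar v^j_t$, which equals $v^j_t$ by (9). The actions of the other agents are thus functions of the state history, so observing them gives $i$ no further information. Theorem 9 now applies. ∎

## 4. Examples and Lower Bounds

In all examples the graph is a path, states and actions are scalar, and $x_0$ and the $w_t$ are standard Gaussian. We first show that neither exponent in Theorem 9 can be improved, even with nonlinear policies and unlimited memory.

**Theorem 11** *Let $\kappa,T\ge1$. There are games on a path that satisfy Assumptions 1 and 2 with $L=2$, $\alpha=1/2$, $\gamma=1$, $r=0$, have a unique feedback NE, and have the following properties for every $m$.*

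*(a) In the first game, the NE is agentwise stable, and every $(\kappa,m)$-local ε-Nash profile has $\epsilon\ge\frac12(\kappa+2)^{-2}$.*

*(b) In the second game, the NE is norm stable, and every such profile has $\epsilon\ge\frac12(\kappa+2)^{-3}$.*

**Proof for Theorem 11:** Take agents $0,\dots,\kappa+1$, with $A_t=B_t=0$ and $C_T=0$. For a parameter $a\in(0,1]$ and $t<T$, let
$$y^0_t=u^0_t-ax_t^0,\qquad y^i_t=u^i_t-u_t^{i-1}\quad(i\ge1).$$
By backward induction, the unique feedback NE is $u^i_t=ax^0_t$ for all $i$. We have $Z_{t,s}=0$ for $t>s$, while $\|Z_{s,s}\|_{\rm row}\le\sqrt2$ and $\|Z_{s,s}\|^2=1+a^2(\kappa+2)$. The NE is therefore agentwise stable for $a=1$ and norm stable for $a=(\kappa+2)^{-1/2}$.

Consider a local ε-Nash profile. A deviating agent can compute its target from the state history and obtain zero cost. Hence $|y^i|^2=J^i\le2\epsilon T$ for every $i$.

On the other hand, $u^{\kappa+1}_t$ depends only on earlier states and on $x^j_t$ for $j\ge1$, so it is independent of $x^0_t$. The sum $\sum_iy^i_t=u_t^{\kappa+1}-ax^0_t$ thus has second moment at least $a^2$. The triangle inequality gives
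$$a\sqrt T\le\sum_i|y^i|\le(\kappa+2)\sqrt{2\epsilon T}.$$
Substituting the two values of $a$ completes the proof. ∎

The next example shows that memory cannot be dropped from Theorem 9(a). Two agents can reach an equilibrium only because the action of one of them returns to it through a distant state.

**Theorem 12** *For every $\kappa$, there is a game on a path with $T=3$ that satisfies Assumptions 1 and 2 with $L=9$, $\alpha=1/2$, $\gamma=1$, $r=0$. Its feedback NE is unique and agentwise stable. Every $(\kappa,0)$-local ε-Nash profile has $\epsilon\ge1/16$.*

**Proof for Theorem 12:** The agents, in path order, are $Q,P,1,\dots,n$, with $n=\kappa+2$. Every state is pure noise, except that
$$x^P_1=u^P_0+w^P_0,\qquad x^n_2=u^n_1+w^n_1.$$
The terminal cost is zero. The stage cost of each agent is the square of its own action, except in the following cases.

- At stage 0, agent $Q$ pays $(u^Q-u^P-x^Q)^2$ and agent $P$ pays $(u^P-u^Q)^2$.
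- At stage 1, agent 1 pays $(u^1-x^P)^2$ and each agent $2\le i\le n$ pays $(u^i-u^{i-1})^2$.
- At stage 2, agent $n$ pays $(u^n-x^n)^2$, each agent $1\le i<n$ pays $(u^i-u^{i+1})^2$, and agent $P$ pays $(u^P)^2+(u^1)^2$.

Backward induction gives $u^i_2=x^n_2$ and $u^i_1=x^P_1$ for $1\le i\le n$. Thus $u^1_2$ equals $u^P_0$ plus noise. At stage 0, agent $P$ therefore minimizes $(u^P-u^Q)^2+(u^P)^2$. The unique solution of the stage game is $u^P_0=x^Q_0$ and $u^Q_0=2x^Q_0$. All remaining actions are zero. Every block row of $Z_{t,s}$ has Frobenius norm at most $\sqrt5$ and vanishes for $t-s>2$. Hence the NE is agentwise stable.

Under a $(\kappa,0)$-local profile, agent 1 sees only noise at stage 2, so $P$ cannot influence $u^1_2$. By matching $u^Q_0$ and then playing zero, $P$ saves at least $|u^P_0-u^Q_0|^2$. Similarly, $Q$ can save at least $|u^Q_0-u^P_0-x^Q_0|^2$. These two residuals sum to $-x^Q_0$, so one of the savings is at least $1/4$. Hence $4\epsilon\ge1/4$. ∎

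**Remark 13** Gains can also fail to decay in the exact model of Shibl et al. (2025), where every $Q^i$ is positive definite. Take $T=1$ and agents $0,\dots,n$. Let $x^0_1=w^0_0$ and
$$x^i_1=\tfrac1{20}(u^i-2u^{i-1})+w^i_0\qquad(1\le i\le n),$$
where, here and below, $u^{i-1}$ is replaced by $x^0_0$ when $i=1$. Let $Q^i$ be diagonal, with $1/5$ in position $i$ and $1/20$ elsewhere. Let $R^i=1/4000$ for $i<n$ and $R^n=1/2000$.

The equilibrium conditions are $5u^i=4u^{i-1}+u^{i+1}$ for $1\le i<n$, and $u^n=u^{n-1}$. Their unique solution is $u^i=x^0_0$ for all $i\ge1$, and agent 0 plays zero. The gain at distance $n$ thus has magnitude 1 for every $n$. Yet the cost conditions and Assumptions 1–3 of that paper hold with its constants $L=1/5$, $\alpha=1/2$ and $\gamma=1/4000$. In particular, $\|A\|=1/10$ and $A^2=0$, so zero gains certify stabilizability and detectability.

## 5. Conclusion & Future Work

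A stable feedback NE of a locally stabilizable networked LQ game always has a local approximate counterpart, even when its gains do not decay. Accuracy ε requires a radius of order $\epsilon^{-1/2}$ in the worst case, and of order $\epsilon^{-1/3}$ for norm stable equilibria on doubling graphs. In both cases $O(\log(1/\epsilon))$ stages of memory suffice.

The policies are executed locally, but their synthesis starts from a global equilibrium and known parameters. We have not shown that they can be computed or learned from local data. It also remains open whether the exponent 3 holds for norm stable equilibria on all graphs, and whether the memory must grow as ε decreases.
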